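# Mini-Batch Noise Makes High-Dimensional EM Converge Globally on Symmetric Sparse Mixtures, and Variance Reduction Can Prevent It

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for truncated expectation-maximization (EM) in high dimensions assume a starting point near the truth. We remove this assumption for the symmetric two-component Gaussian mixture and mixture of linear regression, with identity covariance, any fixed signal-to-noise ratio, and sparsity $s\le d^c$ in dimension $d$, for a small constant $c$. From every sparse unit vector, plain mini-batch truncated gradient EM reaches a vanishing error in polynomially many iterations, reusing one sample of size $\widetilde O(s^8)$. A two-stage variant attains the minimax rate from $\widetilde O(s^2)$ samples, the conjectured threshold for efficient algorithms. The mini-batch noise is essential. For Gaussian mixtures with a spread-out signal, at sample sizes from order $s\log d$ up to $d^{1-\kappa}$ for any fixed $\kappa>0$, we prove that the randomly initialized full-batch and variance-reduced algorithms with truncation level $O(s)$ fail. With high probability they never select a single correct coordinate, however long they run.

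## 1. Introduction

The EM algorithm (Dempster et al., 1977) is adapted to sparse high-dimensional models by truncating each iterate to its $k$ largest entries (Wang et al., 2014). Zhu et al. (2017) combined truncation with a variance-reduced stochastic gradient, in an algorithm called VRSGEM. Both analyses are local. Zhu et al. initialize their experiments at random and report that this works, but their theory does not cover that case.

The obstacle is specific to sparsity. When $ks\ll d$, a random $k$-sparse vector misses the true support entirely. Its correlation with the truth is exactly zero, and the population iteration keeps it there. Global analyses of dense EM amplify a small initial correlation, so they do not apply.

We show that the outcome is decided by the noise that variance reduction removes. Mini-batch noise keeps expelling wrong coordinates and admitting new ones, until a correct coordinate enters and grows. Without noise, the support changes only a limited number of times.

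Our contributions are listed below. They concern the two symmetric models of Section 3.2, with identity covariance, fixed signal strength, a fixed step size in $(0,1)$, sparsity $s\le d^c$ and sample size $N\le d$.

- **Global convergence.** Mini-batch truncated EM, with constant batch size and truncation level $O(s)$, converges from every sparse unit vector once $N\ge\widetilde O(s^8)$. It needs no restarts, injected noise or sample splitting.
- **The quadratic threshold.** If the noise is later switched off and the truncation level is raised gradually, $N\ge\widetilde O(s^2)$ suffices for the minimax error $O(\sqrt{s\log d/N})$.
- **Failure of variance reduction.** For Gaussian mixtures with a spread-out signal, randomly initialized VRSGEM and full-batch truncated gradient EM stay orthogonal to the truth forever with high probability, even with $d^{1-\kappa}$ samples.

The positive results use polynomially many iterations in $d$. They explain the behavior of EM, and are not faster than spectral initialization.

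Section 2 reviews earlier work, and Section 3 describes the models and algorithms. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm, and $\|x\|_{(m)}$ is the largest Euclidean norm of $m$ entries of $x$. The operator $\mathcal H_k$ retains the $k$ entries of largest magnitude, with ties broken by a fixed uniformly random ordering. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. We write $\ell=\log d$ and $\operatorname{dist}(x,x')=\min_\pm\|x\pm x'\|$. The symbol $\widetilde O$ hides powers of $\ell$. Positive constants $c,C$ may change from line to line.

## 2. Related Work

Balakrishnan et al. (2017) developed the local theory of EM. Wang et al. (2014), Yi & Caramanis (2015) and Zhu et al. (2017) extended it to sparse parameters. Global convergence for symmetric mixtures was established by Xu et al. (2016), Daskalakis et al. (2017), Kwon et al. (2019) and Wu & Zhou (2021). Their finite-sample guarantees need $N$ at least of order $d$. We know of no earlier global guarantee for truncated EM with $N\ll d$.

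Coordinate screening gives an initializer from about $s^2\log d$ samples (Johnstone & Lu, 2009). Statistical query bounds and average-case reductions indicate that the exponent two is necessary in polynomial time (Fan et al., 2018; Brennan & Bresler, 2020). Starting a sparse iteration from one good coordinate goes back at least to Yuan & Zhang (2013), and Kumar et al. (2026) obtain a global guarantee for a variant of their truncated power method. Our second stage follows this idea. Our first stage shows that mini-batch EM finds such a coordinate unaided.

Noise is known to help in escaping smooth saddle points (Ge et al., 2015), and designed randomization helps local search for sparse tensor PCA (Lovig et al., 2025). Here the obstruction is the discontinuous truncation, and the only noise comes from subsampling fixed data. Our local thresholding estimate is of the type used by Jain et al. (2014). Lemma 5.5 is in the spirit of the Gaussian perimeter bound of Nazarov (2003).

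## 3. Methodology

### 3.1. Background

Let $q_i(\beta;\beta')$ be the complete log-likelihood of observation $i$ at $\beta$, averaged over the posterior of its latent variable at $\beta'$. For a batch $\mathcal B$ and step size $\eta\in(0,1)$, truncated gradient EM performs

$$\beta\leftarrow\mathcal H_k\Big(\beta+\frac{\eta}{|\mathcal B|}\sum_{i\in\mathcal B}\nabla_1q_i(\beta;\beta)\Big).\tag{3.1}$$

### 3.2. Illustrative Examples

In both examples, $Z$ is an independent uniform sign, $\|\beta^*\|_0\le s$ and $\|\beta^*\|=\lambda$. We observe $N$ independent copies of $(X,Y)$.

**Example 3.1** (Sparse Gaussian mixture). $X=Z\beta^*+V$ with $V\sim N(0,I_d)$. We set $Y=1$.

**Example 3.2** (Mixture of sparse linear regression). $Y=ZX^\top\beta^*+V$, with independent $X\sim N(0,I_d)$ and $V\sim N(0,1)$.

In each case $\nabla_1q_i(\beta;\beta)=\psi(x_i^\top\beta,y_i)x_i-\vartheta\beta$. Example 3.1 has $\psi(t,y)=\tanh t$ and $\vartheta=1$. Example 3.2 has $\psi(t,y)=y\tanh(yt)-t$ and $\vartheta=0$. The population gradient is $M(\beta)-\beta$, where

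$$M(\beta)=\mathbb E[Y\tanh(YX^\top\beta)X].$$

### 3.3. Algorithms

Let $k_0$, $C_1$ and $C_3$ be constants. Let $\bar k$ be the first number of the form $2^mk_0$ that is at least $C_1s$.

> **Algorithm 1** (Mini-batch truncated EM)
>
> 1. Take parameters $k,b,T$ and any $k$-sparse unit vector $\beta^{(0)}$.
> 2. Repeat $T$ times: draw $b$ indices uniformly with replacement from $[N]$, and apply (3.1).
> 3. Output the last iterate.

> **Algorithm 2** (Two-stage truncated EM)
>
> 1. Run Algorithm 1 with $k=k_0$ and $b=\lceil s\ell^6\rceil$.
> 2. Select the iterate whose direction $u$ maximizes $\widehat V(u)=N^{-1}\sum_i\mathbf 1\{|y_i|\ge1\}(x_i^\top u)^2$.
> 3. From it, apply (3.1) with $\mathcal B=[N]$ for $T^2$ steps. Double $k$ after every $\lceil C_3b\ell\rceil$ steps until $k=\bar k$. Output the last iterate.

For comparison, VRSGEM fixes $\widetilde\beta$ during each outer iteration. It takes truncated inner steps along
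$$\nabla_1q_i(\beta;\widetilde\beta)-\nabla_1q_i(\widetilde\beta;\widetilde\beta)+N^{-1}\sum_j\nabla_1q_j(\widetilde\beta;\widetilde\beta).$$
In Example 3.1 this direction does not depend on $i$, so the inner step is

$$\beta\leftarrow\mathcal H_k\big((1-\eta)\beta+\eta m\big),\qquad m=\frac1N\sum_i\tanh(x_i^\top\widetilde\beta)x_i.\tag{3.2}$$

One inner step per outer iteration gives full-batch truncated gradient EM.

## 4. Main Theoretical Results

We first study a generic recursion for the direction of the iterate. Let $v$ be an $s$-sparse unit vector and $u_t$ a $k$-sparse unit vector, and set $\alpha_t=v^\top u_t$. Consider

$$w_t=u_t+\gamma_t\alpha_tv+\xi_t,\qquad \nu_t=\|\mathcal H_k(w_t)\|,\qquad u_{t+1}=\mathcal H_k(w_t)/\nu_t.\tag{4.1}$$

Here $K\ge2$, and $\gamma_t\in[1/K,K]$ is determined by the past. If $\nu_t=0$, set $u_{t+1}=u_t$. The subscript in $\mathbb E_t$, $\operatorname{Var}_t$ and $\mathbb P_t$ denotes conditioning on the past. We impose three conditions on the noise, with parameters $0<\sigma\le\theta\le\zeta$, $\delta$ and $q$.

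**Condition 4.1** (Moments). Every $k$-sparse unit vector $a$ determined by the past satisfies
$$|\mathbb E_ta^\top\xi_t|\le\delta,\qquad\operatorname{Var}_t(a^\top\xi_t)\ge\sigma^2/K,\qquad\mathbb E_t(a^\top\xi_t)^4\le K\sigma^4.$$

**Condition 4.2** (Competition). With $\mathbb P_t$-probability at least $1-\sigma^{10}$, the vector $\xi_t$ is *typical*, meaning that:

- $\|\xi_t\|_\infty\le\zeta$;
- at least $k$ coordinates outside $\operatorname{supp}u_t\cup\operatorname{supp}v$ have $|\xi_{t,j}|\ge\theta$;
- $|\xi_{t,j}|\le\theta/4$ for all $j\in\operatorname{supp}v$.

**Condition 4.3** (Reachability). For each $j\in\operatorname{supp}v$ and each sign, $\xi_t\pm9\zeta e_j$ is typical with $\mathbb P_t$-probability at least $q$.

Condition 4.2 says that noise alone rarely admits a true coordinate. Condition 4.3 says that it occasionally does.

### 4.1. Theory for the Generic Model

**Theorem 4.4** (Escape). There is $c=c(K)>0$ with the following property. Assume Conditions 4.1–4.3, with $k\ge1/c$ and $\delta\le c\sqrt k\sigma^2$. Assume that all nonzero $|v_j|$ are at least $\sigma^4$. Let $h\le\|v\|_\infty$ and $\alpha_*>0$ satisfy

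$$\sqrt k\zeta\le ch,\qquad\alpha_*\le ch,\qquad\text{and either }k>s\text{ or }\alpha_*h\le c\sqrt k\sigma^2.$$

Then, for every $u_0$,
$$\mathbb P\big(|\alpha_t|<\alpha_*\text{ for all }t\le T\big)\le2\exp(-cq\sigma^7T).$$

After escape, only the size of the perturbations matters.

**Theorem 4.5** (Growth). Fix $K$ and $k_0$, take $C_1$ large enough, and then take $C_2$ large enough. There are $c,C$ depending only on these constants such that the following holds. Let $|\alpha_0|\ge\alpha_*$, where $0<\alpha_*\le s^{-1/2}$. Assume one of the following.

**(a)** The level is $\bar k$ throughout, and $\|\xi_t\|_{(2\bar k)}\le\varepsilon\le c\alpha_*^3$.

**(b)** The level $k_t$ starts at $k_0$ and doubles every $L=\lceil C_2/\alpha_*^2\rceil$ steps until it equals $\bar k$. Moreover, $\|\xi_t\|_{(2k_t)}\le\varepsilon\sqrt{k_t/\bar k}$ with $\varepsilon\le c\alpha_*^2\sqrt s$.

Then $\operatorname{dist}(u_t,v)\le C\varepsilon$ for all $t\ge C\alpha_*^{-4}\log(2/\varepsilon)$.

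### 4.2. Implications for Specific Models

From here on, $d$ is sufficiently large, and constants may depend on $\lambda$ and $\eta$.

**Theorem 4.6** (Global convergence). Fix $\lambda>0$ and $\eta\in(0,1)$. There are constants $k_0,C_1,C_3,C_4,C,c$ such that the following holds with $T=\lceil d^{C_4}\rceil$. In either example, for every $s$-sparse $\beta^*$ of norm $\lambda$ and every admissible initial vector, each statement below holds with probability at least $1-C/d$.

**(a)** If $s^4\ell^6\le b\le d^c$ and $b^2\ell^2\le N\le d$, then Algorithm 1 with $k=\bar k$ satisfies
$$\operatorname{dist}(\widehat\beta,\beta^*)\le C\sqrt{s\log d/b}.$$

**(b)** If $s\le d^c$ and $s^2\ell^{16}\le N\le d$, then Algorithm 2 satisfies
$$\operatorname{dist}(\widehat\beta,\beta^*)\le C\sqrt{s\log d/N}.$$

**Remark 4.7.** Neither part requires a large signal-to-noise ratio or a lower bound on the nonzero entries of $\beta^*$. Part (b) is the minimax rate, without the factor $\sqrt{\log N}$ that resampling costs in Zhu et al. (2017).

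### 4.3. Failure of Variance Reduction

**Theorem 4.8.** Fix $\eta,\kappa\in(0,1)$. There are $c,C$ depending only on $\eta$ and $\kappa$ such that the following holds in Example 3.1. Suppose that

$$s,k\le d^c,\qquad Ck\ell\le N\le d^{1-\kappa},\qquad\|\beta^*\|_\infty^2(k+\ell)\le c\ell.$$

Run VRSGEM with any positive inner-loop lengths and any nondecreasing truncation levels bounded by $k$, chosen independently of the data. Start from an independent unit vector that respects the first level and has a permutation-invariant law. Then, with probability at least $1-d^{-\kappa/4}$, **every** iterate of the infinite run vanishes on $\operatorname{supp}\beta^*$. In particular, its error is always at least $\lambda$.

**Remark 4.9.** Let $\beta^*$ have $s$ entries of magnitude $\lambda/\sqrt s$, where $\ell\le s\le d^{c'}$ for a small $c'$. Take $k=\bar k$, $b=\lceil s^4\ell^6\rceil$ and $N=\lceil b^2\ell^2\rceil$. Then Theorems 4.6(a) and 4.8 both apply. With the same data, random start, step size and truncation level, mini-batch EM succeeds and VRSGEM fails. This does not contradict the experiments of Zhu et al. (2017), in which $s^2/d$ is not small and $N>d$.

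## 5. Proofs

In Sections 5.1 and 5.2 we change the signs of coordinates so that $v\ge0$. We often drop the index $t$, and a superscript $+$ marks the next iterate.

### 5.1. Proof of Theorem 4.4

Let $v_1=\|v\|_\infty$ and $W=\lceil\sigma^{-5}\rceil$. Call the event $|\alpha|\ge\alpha_*$ *success*. We show that, from any history, success occurs within $3W+2$ steps with probability at least $q\sigma^2/2$. Repeating this attempt proves the theorem.

All estimates below concern times before success. In a typical step, $\nu\le2$ and every retained coordinate has $|w_j|\ge\theta$. After one typical step, the support $S$ therefore has exactly $k$ elements, and $|u_j|\ge\theta/2$ on $S$. We begin the attempt with such a step.

**Lemma 5.1** (Decay). Let $\tau$ be a stopping time no later than success, and let $Z_t\in[\sigma^6,1]$ for $t<\tau$. Suppose that every typical step $t<\tau$ satisfies
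$$\nu_tZ_{t+1}\le Z_t(1+X_t),\qquad|X_t|\le1/2,$$
where $X_t=\varrho_t(a_t^\top\xi_t+r_t)$. Here $a_t$ is a $k$-sparse unit vector, $0<\varrho_t\le2/\sigma$ and $|r_t|\le Kc\sqrt k\sigma^2$, all determined by the past. Then the probability that $\tau>W$ and the first $W$ steps are typical is at most $C\sigma$.

*Proof.* Put $p=u^\top\xi$ and $G=\|(\gamma\alpha v+\xi)_S\|^2$. Then $\nu^2\ge\|w_S\|^2\ge1+2p+G$. In a typical step $|p|\le1/8$ and $G\le1/4$, so $\log\nu\ge p-4p^2+G/4$. Hence

$$\log Z^+-\log Z\le D:=X-X^2/4-p+4p^2-G/4.$$

Condition 4.1 gives
$$\mathbb E_t(X-X^2/4)\le\varrho(K+1)c\sqrt k\sigma^2-\varrho^2\sigma^2/(4K)\le K(K+1)^2c^2k\sigma^2.$$
It also gives $\mathbb E_tG\ge k\sigma^2/K$ and $\mathbb E_t(-p+4p^2)\le\delta+4K\sigma^2$. For small $c$, therefore, $\mathbb E_tD\le-\sigma^2$. The fourth-moment bound gives $\mathbb E_tD^2\le C$.

On the event in question, $\sum_{t<W}D_t\ge6\log\sigma$. The martingale $\sum_{t<\tau\wedge W}(D_t-\mathbb E_tD_t)$ then exceeds $\sigma^2W/2$. Its variance is at most $CW$, so Chebyshev's inequality applies. ∎

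When using the lemma, we also stop at success and immediately after an atypical step.

**Step 1: the true coordinates acquire a common sign.** Let
$$Z=\min\Big\{\sum_jv_j(u_j)_+,\ \sum_jv_j(u_j)_-\Big\}.$$
By the symmetry $(u,\xi)\mapsto(-u,-\xi)$, we may assume at any given time that $\alpha\ge0$. Then $Z$ is the second sum. Let $J=\{j:v_j>0,\ u_j<0\}$.

In a typical step, a true coordinate outside $J$ has $w_j\ge-\theta/4$. It cannot be retained with a negative sign. For $j\in J$ we have $(w_j)_-\le|u_j|-\xi_j$. Thus
$$\nu Z^+\le Z-v_J^\top\xi,\qquad|v_J^\top\xi|\le Z/2.$$

If $Z>0$, then $Z\ge\theta\|v_J\|_1/2\ge\sigma^6$. Lemma 5.1 applies with $\varrho=\|v_J\|/Z$. Except with probability $O(\sigma)$, within $W$ steps we reach success or $Z=0$.

In the second case, we may assume that $u_j\ge0$ on $\operatorname{supp}v$. Typical steps preserve this property, by the argument just given.

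**Step 2: a slot opens.** If $k>s$, choose $i\in S$ with $v_i=0$. Otherwise choose any $i\in S$.

If $v_i\ge h$, set $j=i$ and go to Step 3. This can happen only when $k\le s$, in which case the hypotheses imply $K\alpha_*\le\zeta$.

If $v_i<h$, set $j=1$. In this case $\gamma\alpha v_i\le Kc\sqrt k\sigma^2\le\zeta/2$. Wait until

$$|u_i|\le3\zeta+\gamma\alpha v_1.\tag{5.1}$$

In a typical step, all entries of $w$ outside $S$ have magnitude at most $\zeta+\gamma\alpha v_1$. So $i$ is retained until (5.1) holds. Apply Lemma 5.1 with $Z=|u_i|$, $\varrho=1/Z$ and $r=\gamma\alpha v_i$. Except with probability $O(\sigma)$, success or (5.1) occurs within $W$ steps.

In both cases $v_j\ge h$, and $\gamma\alpha(v_1-v_j)\le\zeta$ until success.

**Step 3: coordinate $j$ is lifted.** With probability at least $q$, the vector $\xi-9\zeta e_j$ is typical. Then $w_j\ge8\zeta+\gamma\alpha v_j$. This exceeds the magnitude of every other entry outside $S$. If $j\ne i$, it also exceeds $|w_i|$, by (5.1).

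So $j$ is retained. Since $\nu\le2$, we have $u_j^+\ge4\zeta$. The true coordinates remain nonnegative.

**Step 4: coordinate $j$ grows.** While $u_j>3\zeta$, a typical step retains $j$. Put $\mu=h^2/K$. In such a step,
$$\nu^2\le\|w_{S\cup S^+}\|^2\le1+2u^\top\xi+\mu/2.$$
Since $1/\nu^2\ge2-\nu^2$, we get
$$(u_j^+)^2\ge U:=(x+\xi_j)^2(1-\mu/2-2u^\top\xi),\qquad x=u_j+\gamma\alpha v_j.$$

Nonnegativity of the true coordinates gives $\alpha\ge v_ju_j$. Hence $(1+\mu)u_j\le x\le2$. Expanding $U$ and using Condition 4.1,

$$\begin{aligned}\mathbb E_tU&\ge(1-\mu/2)x^2-Cx(\delta+\sigma^2)+\sigma^2/(2K)\\&\ge(1-\mu)x^2+\sigma^2/(4K)\ \ge\ u_j^2+\sigma^2/(4K).\end{aligned}$$

The second line uses $(\delta+\sigma^2)^2/\mu\le4Kc^2\sigma^2$. By Hölder's inequality, atypical steps contribute at most $C\sigma^{10/4}$ to $\mathbb E_t|U|$. Therefore
$$\mathbb E_t(u_j^+)^2\ge u_j^2+\sigma^2/(8K).$$

Stop at the first time $\tau$ at which we have success, $u_j\le3\zeta$, a completed atypical step, or $W$ completed steps. Optional stopping gives
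$$1\ge\mathbb Eu_{\tau,j}^2\ge16\zeta^2+\sigma^2\mathbb E\tau/(8K).$$

The last two reasons for stopping thus have total probability at most $8K/(\sigma^2W)+W\sigma^{10}=O(\sigma^3)$. It follows that
$$16\zeta^2\le9\zeta^2+\mathbb P(\text{success})+O(\sigma^3).$$
So Step 4 succeeds with probability at least $\sigma^2$. Multiplying the probabilities of the four steps gives at least $q\sigma^2/2$. ∎

### 5.2. Proof of Theorem 4.5

Assume $\alpha_0>0$. Let $S$ be the retained index set, padded initially to the size of the level. Let $e$ be the assumed bound on $\|\xi\|_{(2k)}$ at the current level, and put $\Delta=u^+-u$.

**A progress inequality.** Set $\nu_0=w^\top u=1+\gamma\alpha^2+u^\top\xi$. Since $\nu=w^\top u^+$,
$$\gamma\alpha(\alpha^+-\alpha)=\nu-\nu_0+\|\Delta\|^2/2-\xi^\top\Delta.$$
Also $\nu\le C$, and
$$\nu^2\ge\|w_S\|^2\ge\nu_0^2+(\gamma\alpha\|v_S-\alpha u\|-e)_+^2.$$
Together these give

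$$\alpha^+-\alpha\ge c_1\alpha\|v_S-\alpha u\|^2+c_1\|\Delta\|^2/\alpha-Ce^2/\alpha.\tag{5.2}$$

Note that $\|v_S-\alpha u\|^2=\|v_S\|^2-\alpha^2$. We first show that $\alpha$ reaches $1/5$ at level $\bar k$.

**Case (a).** Suppose that $\alpha_*\le\alpha\le1/5$, and let $c_2$ be small. If $\|v_S-\alpha u\|\ge c_2\alpha^2$, the first term of (5.2) is at least a constant times $\alpha^5$.

Otherwise $\|v_S\|\le1/2$, so some $j\notin S$ has $v_j\ge1/(2\sqrt s)$. For this coordinate, $w_j\ge\alpha/(3K\sqrt s)$. The set $S$ contains at least $s$ coordinates with $v_i=0$, and $u$ has norm at most $c_2\alpha$ on them. One of them therefore has $|w_i|\le c_2\alpha/\sqrt s+e<w_j$.

So the largest entry outside $S$ is retained, and $\|\Delta\|\ge w_j/\nu$. The second term of (5.2) is then at least a constant times $\alpha/s$.

In both cases $\alpha^+\ge(1+c_3\alpha_*^4)\alpha$, because $e\le c\alpha_*^3$.

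**Case (b).** We maintain $\alpha\ge c_4\alpha_*\sqrt k$ by induction. Under this bound, $e$ is at most an arbitrarily small multiple of $\min(\alpha^2,\alpha/\sqrt s)$. In particular $\nu\ge1$, and $\alpha^+\ge\alpha/2$ by (5.2). Call $j$ *good* if $v_j\ge1/(4\sqrt s)$.

During the first $L$ steps, (5.2) shows that $\alpha^2$ loses at most $CLe^2\le3\alpha_*^2/4$. Every good coordinate satisfies $w_j\ge u_j+\alpha/(8K\sqrt s)$. Its negative part thus disappears within $\lceil16K/\alpha_*^2\rceil$ steps. From the next step on, every retained good coordinate has $u_j>2e$, even at a doubling.

Let $E=\sum_{j\in S,\,j\text{ good}}v_j^2$. If a good coordinate $j$ leaves, every entering coordinate $i$ satisfies
$$\gamma\alpha v_i+e\ge|w_i|\ge w_j>\gamma\alpha v_j+e.$$
Hence $v_i>v_j$, and $E$ no longer decreases.

Now consider a doubling. If every $j$ with $v_j\ge1/(2\sqrt s)$ is retained, then $E\ge3/4$. If one is not, every entering coordinate has $v_i\ge v_j-2e/(\gamma\alpha)$ and is good. At each level $k>k_0$, therefore,
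$$E\ge E_k:=\min\{3/4,\ (k-k_0)/(16s)\}\ge c_5k/s.$$

By (5.2), $\alpha^+\ge\alpha+c_6\alpha^3$ whenever $\alpha\le\sqrt{E_k}/2$. If $\alpha_{\rm start}$ is the value just before the doubling, $\alpha$ stays above $\min(\alpha_{\rm start}/2,\sqrt{E_k}/4)$ at this level. For large $C_2$, it is at least $\sqrt{E_k}/4$ after $L$ steps.

This closes the induction, with $c_4$ independent of $C_2$ and $c$. At the last level, $\sqrt{E_k}/4>1/5$.

**Local convergence.** Let $k=\bar k$ and $\alpha\ge1/5$. Write $w=(1+\gamma)\alpha v+r$, where $r=u-\alpha v+\xi$. Put $I=S^+\cup\operatorname{supp}v$ and $D=I\setminus S^+$. Then $\|r_I\|\le\sqrt{1-\alpha^2}+\varepsilon$.

At least $k-s+|D|$ retained entries lie outside $\operatorname{supp}v$, and each dominates all entries on $D$. Thus $\|w_D\|\le\sqrt{s/k}\,\|r_I\|$. Since $\mathcal H_k(w)=(1+\gamma)\alpha v+r_I-w_D$, the angle $\phi$ between $u$ and $v$ obeys

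$$\tan\phi^+\le\frac{(1+\sqrt{s/k})(\sqrt{1-\alpha^2}+\varepsilon)}{(1+\gamma)\alpha-\varepsilon-2\sqrt{s/k}}\le(1-c_7)\tan\phi+C\varepsilon,$$

provided $C_1$ is large. This preserves $\alpha\ge1/5$, and iterating it proves the theorem. ∎

### 5.3. Proof of Theorem 4.6

Write $\beta=\rho u$ with $\|u\|=1$. Set $v=\beta^*/\lambda$, $\alpha=v^\top u$ and $R=2(1+\lambda)$.

**Lemma 5.2.** For $0<\rho\le R$,
$$(1-\eta)\beta+\eta M(\beta)=\rho A(u+\gamma\alpha v),\qquad A\in[1-\eta,C],\quad\gamma\in[c,C].$$

*Proof.* It suffices to show that $M(\beta)=a_0\beta+a_1\rho\alpha v$ with $a_0\in[0,C]$ and $a_1\in[c,C]$.

In Example 3.1, Gaussian integration by parts gives
$$M(\beta)=\beta\,\mathbb E\operatorname{sech}^2(\rho\lambda\alpha+\rho g)+\beta^*\,\mathbb E\tanh(\rho\lambda\alpha+\rho g),$$
where $g\sim N(0,1)$. The last expectation is an odd function of $\rho\lambda\alpha$, with derivative in $[c,1]$.

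In Example 3.2 we may take $Z=1$. With $t=X^\top\beta$, integration by parts gives
$$M(\beta)=\beta\,\mathbb E[Y^2\operatorname{sech}^2(Yt)]+\beta^*\,\mathbb E\varphi(Yt),\qquad\varphi(z)=\tanh z+z\operatorname{sech}^2z.$$
Let $\varsigma^2=1+\lambda^2$. The correlation of $Y$ and $t$ is $r=\lambda\alpha/\varsigma$. Since $\varphi$ is odd,
$$\mathbb E\varphi(Yt)=\iint\varphi(\rho\varsigma pp')\sinh\Big(\frac{rpp'}{1-r^2}\Big)\frac{e^{-(p^2+p'^2)/(2(1-r^2))}}{2\pi\sqrt{1-r^2}}\,dp\,dp'.$$
Divided by $\rho r$, this extends to a positive continuous function on the compact set $0\le\rho\le R$, $|r|\le\lambda/\varsigma$. ∎

Let $\psi_i=\psi(x_i^\top\beta,y_i)$ and $f_i=\psi_ix_i/\rho$. Let $\bar f$ and $\widehat\Gamma$ be the sample mean and covariance of the $f_i$. By Lemma 5.2, the direction of (3.1) follows (4.1) with

$$\xi=\frac\eta A\Big(\frac1{|\mathcal B|}\sum_{i\in\mathcal B}f_i-\mathbb Ef\Big).\tag{5.3}$$

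Let $k$ be the level of the mini-batch stage, and let $B=C\sqrt{k(k+s)}\,\ell^2$. In both parts of the theorem, $B^2\ell=o(b)$ and $N\ge b^2\ell^2$. Write $X_j\in\mathbb R^N$ for column $j$ of the data.

**Lemma 5.3.** With probability at least $1-1/d$, the following hold uniformly over $k$-sparse $\beta$ with $0<\rho\le R$.

1. $\|\bar f-\mathbb Ef\|_{(2k)}\le C\sqrt{k\ell/N}$. This also holds with $k$ replaced by any level up to $\bar k$.
2. $\|f_i\|_{(2k+s)}\le B$ and $|\psi_i|/\rho\le B$.
3. The spectrum of $\widehat\Gamma_{II}$ lies in $[c,C]$ whenever $|I|\le2k+s$. Also $N^{-1}\sum_i\psi_i^2\ge c\rho^2$.
4. For $I=\operatorname{supp}\beta\cup\operatorname{supp}\beta^*$ and $j\notin I$, we have $\|\widehat\Gamma_{jI}\|=o(1)$.
5. For every $b$-sparse $\omega\in\mathbb R^N$, at least $2k$ indices $j\notin\operatorname{supp}\beta^*$ satisfy $|\omega^\top X_j|\ge\sqrt\ell\|\omega\|$.

*Proof.* With probability $1-d^{-10}$, all data entries are at most $C\sqrt\ell$ in magnitude. Since $|\psi_i|/\rho\le(1+y_i^2)|x_i^\top u|$, item 2 follows.

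Restrict each row to this boundedness event. The relevant expectations change by $O(d^{-4})$. All quantities become $d^C$-Lipschitz in $(u,\rho)$ and in the unit test vectors. It therefore suffices to consider nets of size $d^{Cm}$ for $O(m)$-sparse vectors.

For a unit vector $a$ and an integer $p\ge2$, the restricted variables satisfy $\mathbb E|a^\top f|^p\le Cp!(C\ell)^{p-2}$. Bernstein's inequality bounds the deviation in item 1 by $C\sqrt{k\ell/N}+Ck\ell^2/N$. The first term dominates at all levels up to $\bar k$.

For $(2k+s)$-sparse unit vectors $a,a'$, the products $(a^\top f)(a'^\top f)$ and $\psi^2/\rho^2$ have bounded variance and magnitude at most $B^2$. Their uniform deviation is at most
$$C\sqrt{(k+s)\ell/N}+CB^2(k+s)\ell/N=o(1).$$

The population variance of $a^\top f$ is a continuous function of $\rho\in[0,R]$ and the Gram matrix of $a,u,v$. It never vanishes, because $a^\top f$ is a nonconstant analytic function of an observation with positive density. This includes the limit $\rho=0$. The same reasoning applies to $\mathbb E\psi^2/\rho^2$, so compactness proves item 3. In item 4, the population covariance is zero by independence of coordinate $j$.

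For item 5, fix a unit vector $\omega$. The columns outside $\operatorname{supp}\beta^*$ independently satisfy $|\omega^\top X_j|\ge\sqrt\ell+1$, each with probability at least $d^{-0.6}$. Fewer than $2k$ do so with probability at most $e^{-cd^{0.4}}$. A union bound over a $d^{-2}$-net of size $d^{Cb}$ finishes the proof. ∎

Condition on data satisfying Lemma 5.3. For the analysis, rescale any iterate whose norm exceeds $R$ to norm $R$.

Bernstein's inequality gives, with probability $1-1/d$,
$$\|\xi_t\|_{(2k)}\le C\sqrt{k\ell/b}\quad\text{for all }t\le T.\tag{5.4}$$
Since $\|M(\beta)\|\le1+\lambda$, on this event
$$c\rho\le\rho^+\le(1-\eta/2)\rho+\eta(1+\lambda).$$
So rescaling never occurs. The same inequalities hold in the full-batch stage, by item 1.

**Conditions 4.1 and 4.2.** Put $\sigma=b^{-1/2}$. When applying Theorem 4.4, delete the entries of $v$ below $\sigma^4$ in magnitude and renormalize. This changes $\alpha$ by $O(\sigma^3)$. It adds to $\xi$ a vector of norm $O(\sigma^3)$, determined by the past and supported on $\operatorname{supp}\beta^*$.

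Items 1–3 give Condition 4.1, with $\delta=C\sqrt{k\ell/N}+O(\sigma^3)=o(\sqrt k\sigma^2)$. In particular, the fourth moment is at most $C(b^{-2}+B^2b^{-3}+\delta^4)\le C\sigma^4$.

For $j\notin\operatorname{supp}\beta\cup\operatorname{supp}\beta^*$, we have $\xi_j=(\eta/A)\omega^\top X_j$. Here $\omega_i$ is $\psi_i/(b\rho)$ times the multiplicity of $i$ in the batch. By items 2 and 3, except with probability $e^{-cb/B^2}$,
$$\|\omega\|^2\ge b^{-2}\sum_{i\in\mathcal B}\psi_i^2/\rho^2\ge c/b.$$
Item 5 then gives the second requirement of typicality, with $\theta=c_8\sigma\sqrt\ell$.

Take $\zeta=C\sigma\sqrt\ell$ with a large $C$. By Bernstein's inequality, the other two requirements fail with probability at most $1/d+2sd^{-c_9}$. The total is below $\sigma^{10}$ when $b$ is at most a sufficiently small power of $d$.

**Condition 4.3.** With $I$ as in item 4, put $a=\pm9\zeta(A/\eta)\widehat\Gamma_{II}^{-1}e_j$, extended by zero. Let $\mathbb Q$ sample each batch index $i$ with probability
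$$\big(1+a^\top(f_i-\bar f)\big)/N.$$
These are valid probabilities equal to $(1+o(1))/N$, because $\zeta B=o(1)$.

The mean of $\xi$ shifts by $(\eta/A)\widehat\Gamma a$. This shift equals $\pm9\zeta e_j$ on $I$, and is $o(\zeta)$ in every other coordinate. The preceding estimates therefore show that $\xi\mp9\zeta e_j$ is typical with $\mathbb Q$-probability at least $1/2$. Moreover,
$$\mathbb E_t(d\mathbb Q/d\mathbb P_t)^2=(1+a^\top\widehat\Gamma a)^b\le d^C.$$
Cauchy–Schwarz gives Condition 4.3 with $q=d^{-C}/4$.

**Convergence of the direction.** For (a), apply Theorem 4.4 with $h=s^{-1/2}$ and $\alpha_*=cs^{-1/2}$, noting that $\bar k>s$. Escape occurs within $d^C$ steps with probability $1-1/d$. By (5.4), Theorem 4.5(a) then applies to the original $v$, with $\alpha_*/2$ and $\varepsilon=C\sqrt{s\ell/b}$.

For (b), apply Theorem 4.4 with a large constant $k_0$, $h=\sqrt{k_0}\zeta/c$ and $\alpha_*=c'\sigma/\sqrt\ell$. Then $\alpha_*^2\asymp1/(s\ell^7)$.

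In both examples, $\mathbb E\widehat V(u)=V_0+V_1\alpha^2$ with $V_1>0$. In Example 3.2 this follows by conditioning on $Y$, taking $Z=1$. Bernstein's inequality and a net bound the deviation of $\widehat V$ over $k_0$-sparse directions by $C\sqrt{\ell/N}=o(\alpha_*^2)$, with probability $1-1/d$. The selected iterate thus has $|\alpha|\ge\alpha_*/2$.

By item 1, Theorem 4.5(b) applies with $\varepsilon=C\sqrt{s\ell/N}=o(\alpha_*^2\sqrt s)$ and a suitable $C_3$.

**Convergence of the norm.** The map $M$ is odd and Lipschitz. Once $\operatorname{dist}(u,v)\le C\varepsilon$, we therefore have $\rho^+=g(\rho)+O(\varepsilon\rho)$, where
$$g(\rho)=(1-\eta)\rho+\eta\,\mathbb E[YX^\top v\tanh(\rho YX^\top v)].$$

The function $g$ is increasing and strictly concave, and $g(0)=0$. Also $g(\lambda)=\lambda$, because $\tanh(YX^\top\beta^*)=\mathbb E[Z\mid X,Y]$. Hence $g(\rho)\ge(1+c)\rho$ on $(0,\lambda/2]$, and $|g(\rho)-\lambda|\le(1-c)|\rho-\lambda|$ on $[\lambda/2,R]$.

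If the direction has converged by time $t_0$, then $\rho_{t_0}\ge e^{-Ct_0}$. After $O(t_0+\ell)$ further steps, $|\rho-\lambda|\le C\varepsilon$ holds and persists. Taking $C_4$ large completes the proof. ∎

### 5.4. Proof of Theorem 4.8

Constants now depend only on $\eta$ and $\kappa$. A coordinate *enters* when it changes from zero to nonzero in an inner step. An outer iteration is *changing* if some coordinate enters during it.

**Lemma 5.4.** Run (3.2) on a matrix $X\in\mathbb R^{N\times d'}$ with independent standard Gaussian entries, where $d/2\le d'\le d$. With probability at least $1-d^{-2}$, the whole run has at most $CN\ell$ changing iterations. At most $2k$ distinct coordinates enter in each.

*Proof.* Concentration and net arguments as in Lemma 5.3 give three facts with the stated probability.

- $\|Xu\|^2\le4N$ for all $2k$-sparse unit vectors $u$.
- $N^{-1}\sum_i\min\{(x_i^\top u)^2,1\}\ge c$ for the same vectors.
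- For every $\omega\in\mathbb R^N$, more than $2k$ columns satisfy $|\omega^\top X_j|\ge\|\omega\|$.

The first two use $N\ge Ck\ell$. The third uses a net of size $d^{CN}$ and a binomial tail $e^{-cd}$.

Let the outer iterate be $\rho u$, and put $\omega=\tanh(\rho Xu)$, so that $m=X^\top\omega/N$. The first fact gives $\|m\|_{(2k)}\le\min(2,4\rho)$. All iterates therefore have norm at most $2$. The second fact gives $m^\top u\ge c\rho$ and $\|\omega\|\ge c\rho\sqrt N$.

An entering coordinate dominates all coordinates outside the old and new supports. So it is among the $2k$ largest entries of $|m|$. By the third fact, it has $|m_j|\ge c\rho/\sqrt N$.

Consider an inner step from $z=\|z\|a$ to $z'=\|z'\|a'$, with $a,a'$ unit vectors. Optimality of $\mathcal H_k$ gives

$$\|z-m\|^2-\|z'-m\|^2\ge\frac{1-\eta}{\eta}\|z'-z\|^2,\qquad m^\top(a'-a)\ge\frac{1-\eta}{2\eta}\|z\|\,\|a'-a\|^2.\tag{5.5}$$

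In particular, $m^\top a\ge c\rho$ throughout the inner loop. Since $\|z'\|\ge(1-\eta)\|z\|+\eta m^\top a$, all inner norms lie in $[c\rho,4\rho]$.

Define
$$F(\beta)=\frac1N\sum_i\log\cosh(x_i^\top\beta)-\frac{\|\beta\|^2}2,\qquad\Phi(u,\rho)=\frac{F(\rho u)}{\rho^2}.$$
Then $|\Phi|\le2$. Put $\Phi(u,0)=(\|Xu\|^2/N-1)/2$. Since $\sum_i(x_i^\top u)^4\le16N^2$, Taylor's theorem gives

$$|\Phi(u,\rho)-\Phi(u,0)|+|m^\top u/\rho-1-2\Phi(u,0)|\le CN\rho^2.\tag{5.6}$$

Let $\chi_t$ indicate that outer iteration $t$ is changing, and let $\Delta_t$ be its first inner increment. Convexity of $\log\cosh$, together with (5.5) and (5.6), yields

$$F_{t+1}-F_t\ge c\|\Delta_t\|^2+c\chi_t\rho_t^2/N,\qquad\Phi_{t+1}-\Phi_t\ge c\chi_t/N-CN\rho_t^2.\tag{5.7}$$

For the second inequality, first move from $u_t$ to $u_{t+1}$ at radius $\rho_t$, and then change the radius.

The sequence $F_t$ is nondecreasing and bounded by $8$ in magnitude. A changing iteration raises it by at least $c|F_t|/N$. There are therefore at most $CN\ell$ changing iterations with $|F_t|>N^{-10}$.

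The remaining times form an interval, possibly infinite. Discard its last step if it has one. Call a step in this interval *active* if $\chi_t=1$ or $\|\Delta_t\|\ge\rho_t/N^2$. The first inequality in (5.7) gives
$$\sum_{t\text{ active}}\rho_t^2\le CN^{-6}.$$

In an inactive step the support is unchanged, so $|m^\top u_t/\rho_t-1|\le C/N^2$. By (5.6),
$$|\Phi_t|\le\min\{N^{-10}/\rho_t^2,\ C/N^2+CN\rho_t^2\}\le C/N^2.$$
Also $\Phi_{t+1}\ge-C/N^2$, because $F_{t+1}\ge F_t$ and $\rho_{t+1}\ge c\rho_t$.

Let $\Psi_t=\operatorname{sign}(\Phi_t)(|\Phi_t|-C'/N^2)_+$ with $C'$ large. Inactive steps do not decrease $\Psi_t$. By (5.7), an active step raises it by at least $c\chi_t/N-CN\rho_t^2$. Summing and using $|\Psi_t|\le2$ gives $\sum_t\chi_t\le CN$ on the interval. ∎

A union bound over time is unavailable for an infinite run. We use the following comparison instead.

**Lemma 5.5.** Let $g\sim N(0,I_N)$, and let $z$ be an independent vector of uniform signs. For any countable family of unit vectors $a_t$ and levels $0\le h_t\le\Lambda$, and any $\mu>0$,

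$$\mathbb P\big(\exists t:|a_t^\top(g+\mu z)|\ge h_t\big)\le Ce^{C\mu^2\Lambda^2}\,\mathbb P\big(\exists t:|a_t^\top g|>h_t\big).$$

*Proof.* Let $g'$ be another independent standard Gaussian vector. Put $\mu'=\mu\sqrt{\pi/2}$ and $G_i=g_i+\mu'z_i|g_i'|$. Then $G\sim N(0,\varsigma^2I_N)$ with $\varsigma^2=1+\mu'^2$.

Given $(g,z)$, every linear functional of $G-g-\mu z$ is centered with bounded kurtosis. It is therefore nonnegative with probability at least $c$. Choosing the first half-space that contains $g+\mu z$ gives

$$\mathbb P(g+\mu z\in\mathcal A)\le C\,\mathbb P(G\in\mathcal A)\tag{5.8}$$

for every countable union $\mathcal A$ of closed half-spaces.

Given $G$, the vector $g$ has law $N(G/\varsigma^2,(\mu'/\varsigma)^2I_N)$. If $\pm a_t^\top G\ge h_t$, then $\pm a_t^\top g>h_t$ with conditional probability at least $\mathbb P(N(0,1)>\mu'\Lambda)\ge ce^{-\mu'^2\Lambda^2}$. Combining this with (5.8) proves the lemma. ∎

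*Proof of the theorem.* The initial support misses $\operatorname{supp}\beta^*$ except with probability $ks/d$. Condition on such a start.

Define a *reference run* by deleting all true columns from the data. This run sees only standard Gaussian columns, and is independent of the deleted ones. At its inner step $t$, let $a_t=\omega/\|\omega\|$, with $\omega$ as in Lemma 5.4. Let $h_t$ be the smallest retained magnitude, divided by $\eta\|\omega\|/N$. The actual run equals the reference run forever unless some true column satisfies

$$|a_t^\top X_j|\ge h_t\quad\text{for some }t.\tag{5.9}$$

First add an independent standard Gaussian column $g$ to the reference data. If $|a_t^\top g|>h_t$ for some $t$, this column eventually enters. All columns outside the initial support are exchangeable. Lemma 5.4, applied to the enlarged data, gives

$$\mathbb P\big(\exists t:|a_t^\top g|>h_t\big)\le CkN\ell/d+d^{-2}\le d^{-\kappa/2}.\tag{5.10}$$

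Next we remove the large levels $h_t$. Condition on a reference run satisfying Lemma 5.4 and the three facts in its proof. Its outer iterates use at most $CN\ell$ supports.

For a fixed support and a fixed $\rho$, the map $u\mapsto\tanh(\rho Xu)/(\rho\sqrt N)$ is $2$-Lipschitz. Its image of the unit sphere has Gaussian width at most $C\sqrt k$, by the Sudakov–Fernique inequality. Its derivative in $\rho$ has norm at most $C\sqrt N$.

Apply Gaussian concentration, with a union bound over the supports and over a grid of radii with spacing $d^{-3}$. Using $\|\omega\|\ge c\rho\sqrt N$, we obtain
$$\sup_t|a_t^\top g|\le C\sqrt{k+\ell}$$
except with probability $d^{-2}$.

A true column has the law of $g+|\beta_j^*|z$, where $|\beta_j^*|\le1$. By (5.8), it satisfies $\sup_t|a_t^\top X_j|\le\Lambda:=C'\sqrt{k+\ell}$ except with probability $Cd^{-2}$. So only the steps with $h_t\le\Lambda$ matter.

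Apply Lemma 5.5 to these steps, conditionally on the reference run, and then average using (5.10). The probability of (5.9) for one true column is at most
$$Ce^{C\|\beta^*\|_\infty^2(k+\ell)}d^{-\kappa/2}+Cd^{-2}.$$
Sum over the at most $s$ true columns and add $ks/d$. The total is at most $d^{-\kappa/4}$ when $c$ is small. ∎

## 6. Conclusions and Future Work

For two symmetric sparse mixtures with identity covariance, fixed signal strength and $s\le d^c$, subsampling noise gives truncated EM a global guarantee with far fewer samples than dimensions. For Gaussian mixtures with spread-out signals, removing that noise from the start causes permanent failure. In these models, variance reduction should be switched on only after a correlated direction has been found.

Several questions remain open. We do not claim that the exponent eight for Algorithm 1 is sharp, and we have not optimized the logarithms or the iteration count. The failure theorem is proved only for Gaussian mixtures. General covariances and mixtures with more than two components are not covered.
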